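\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\TR}{T_{\mathrm{RACT}}}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A second-moment proof of asymptotic normality and consistency\\
in rank-adaptive covariance testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two populations may differ in covariance along only a few directions. The
rank-adaptive covariance test (RACT) of Veitch, He and Park looks for such
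differences with Ky-Fan($k$) norms. Their main theorem states that, in dimension
$p=o(\sqrt n)$, the Ky-Fan($k$) statistic is asymptotically normal under the
alternative and the adaptive test is consistent. The existing proof follows each
sample singular vector and relies on the Davis--Kahan theorem, Weyl's inequality,
and operator-norm concentration for sample covariance matrices. In this paper, we
give a short proof that uses none of these. One elementary inequality replaces the
statistic by a weighted sum of chi-squared variables, and counting matrix entries
bounds the error. Only the gap between the $k$th and $(k+1)$th singular values is
needed. We also show that if the original gap condition is read as a condition on
signed eigenvalues, the normal limit can fail, and we determine exactly when it holds.
\end{abstract}

\section{Introduction}

\subsection{Covariance testing with Ky-Fan norms}

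Comparing gene expression networks across tumor types, or brain images across
scanners, leads to testing whether two covariance matrices $\Sigma_1$ and $\Sigma_2$
are equal. Their difference often has low rank. For this reason \citet{vhp} measure
it by $T_k$, the sum of the $k$ largest singular values of
$\widehat\Sigma_1-\widehat\Sigma_2$, and combine several values of $k$ into one test,
RACT. Their Theorem~1 gives the limiting distribution of $T_k$ under the alternative
and shows that the power of RACT tends to one. Our aim is a simpler proof of both
assertions.

\subsection{Leveraging variational structure}

The Ky-Fan($k$) norm is a maximum of linear functions. Evaluating the function that is
optimal for the population at the sample gives a linear statistic, and it remains to
bound how much is gained by optimizing again. In an eigenbasis of $\Sigma_1-\Sigma_2$,
each entry of the estimation error has variance $O(1/n)$. There are $p^2$ entries, so
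the error tends to zero in Frobenius norm when $p=o(\sqrt n)$. Once the error is small,
we show that the gain is at most a constant times the sum of squares of its first $k$
rows and columns. These contain at most $2kp$ entries, so the gain is
$O_P(p/n)=o_P(n^{-1/2})$. Thus variances alone control the remainder throughout the
range of the theorem.

\subsection{Literature review}

The only earlier proof we know is that of \citet[Web Appendix~B]{vhp}. They expand each
sample singular value separately, control its singular vectors by the Davis--Kahan
theorem \citep{yws} and Weyl's inequality, and show that sample and population
eigenvalues have matching signs. They bound the estimation error by an operator-norm
concentration theorem \citep{wainwright} and obtain the variance from a fourth-moment
expansion. Consistency uses concentration again, in an argument by contradiction.

The ideas we use have precedents. The maximum principle is due to \citet{fan}; see
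\citet{ding} for the variational analysis of the norm. Inequality \eqref{eq:curv} below
is a curvature inequality. \citet[Lemma~4.2]{vulei} prove its analogue for eigenspaces,
and \citet[Lemma~8]{gmrz} prove it for matrices of rank $k$. Playing curvature against
noise is the standard use of such inequalities. \citet{mathias} and \citet{lili} show
that eigenvalues respond quadratically to an off-diagonal block, and \citet{zhangli}
extend this to unitarily invariant norms and singular values. Our Lemma~\ref{lem:det} is
a bound of that kind, with a short direct proof. The one-sample limit theory in fixed
dimension goes back to \citet{anderson63}. In growing dimension, \citet{dlh} use second
moments of an off-diagonal block as one step of a finer Schur complement analysis. None
of these results is assumed below.

\subsection{Our contributions}

We prove the theorem from the singular value decomposition, the Wishart law of a sample
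covariance matrix, the Cauchy--Schwarz and Markov inequalities, and Lyapunov's central
limit theorem. The proof needs neither bounded rank nor gaps among the leading $k$
singular values. Separately, we settle a boundary case of the original gap condition.

Section~\ref{sec:meth} recalls the statistics. Section~\ref{sec:theory} states the
results, and Section~\ref{sec:disc} discusses their scope. The proofs are in the
Appendix, where Sections~\ref{app:null} and~\ref{app:main} contain the whole proof of
the main theorem.

\section{Methodology}\label{sec:meth}

\subsection{Notation and setup}

We observe two independent samples, of sizes $n_1$ and $n_2$, from $\N_p(0,\Sigma_1)$
and $\N_p(0,\Sigma_2)$. Put $n=n_1+n_2$ and $r_s=n/n_s$. The dimension and the
covariances may depend on $n$. Let $\widehat\Sigma_s$ be the mean-centered sample
covariance matrix with divisor $n_s-1$, and write
\[
\Delta=\Sigma_1-\Sigma_2,\qquad \hD=\widehat\Sigma_1-\widehat\Sigma_2,\qquad
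E=\hD-\Delta .
\]
The hypotheses are $H_0:\Delta=0$ and $H_A:\Delta\ne0$. We use
$\ip AB=\tr(A^\top B)$ and $\|A\|_F^2=\ip AA$.

Let $\Delta=\sum_j\Lambda_ju_ju_j^\top$ be a spectral decomposition, ordered so that the
singular values $\lambda_j=|\Lambda_j|$ are nonincreasing, and set $\lambda_{p+1}=0$.
Take $v_j=u_j$ if $\Lambda_j\ge0$ and $v_j=-u_j$ otherwise, so that
$\Delta=\sum_j\lambda_ju_jv_j^\top$. Let $U_k=[u_1,\dots,u_k]$ and
$V_k=[v_1,\dots,v_k]$.

\subsection{Ky-Fan($k$) statistic for fixed $k$}

Let $\|A\|_{(k)}$ be the sum of the $k$ largest singular values of $A$, and let
$T_k=\|\hD\|_{(k)}$. Fan's maximum principle states that
\begin{equation}\label{eq:fan}
\|A\|_{(k)}=\max_{N\in\mathcal M_k}\ip NA,\qquad
\mathcal M_k=\{FG^\top: F,G\in\R^{p\times k},\ F^\top F=G^\top G=I_k\}.
\end{equation}
To see this, let $A=\sum_j\sigma_ja_jb_j^\top$ be an ordered singular value
decomposition. Then $\ip{FG^\top}{A}\le\sum_j\sigma_j\theta_j$, where the numbers
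$\theta_j=(\|F^\top a_j\|^2+\|G^\top b_j\|^2)/2$ lie in $[0,1]$ and sum to $k$. Hence
$\ip{FG^\top}{A}\le\|A\|_{(k)}$, with equality at $\sum_{j\le k}a_jb_j^\top$. In
particular, the symmetric matrix
\[
M=U_kV_k^\top
\]
satisfies $\ip M\Delta=\|\Delta\|_{(k)}$. Every $N\in\mathcal M_k$ has operator norm
one, $\|N\|_F^2=k$, and $NN^\top N=N$.

\subsection{Adaptive Ky-Fan($k$) statistic}

Fix $K$ and a nonempty set $\mathcal K\subseteq\{1,\dots,K\}$. RACT rejects $H_0$ when
\[
\TR=\max_{k\in\mathcal K}\frac{T_k-\EE_{H_0}[T_k]}{\sqrt{\Var_{H_0}[T_k]}}\ \ge\ t,
\]
that is, when $T_k\ge t_k:=\EE_{H_0}[T_k]+t\sqrt{\Var_{H_0}[T_k]}$ for some
$k\in\mathcal K$. As in \citet[Theorem~1]{vhp}, the threshold $t$ may depend on $n$ and
satisfies
\begin{equation}\label{eq:level}
c_0\alpha\le\PP_{H_0}(\TR\ge t)\le\alpha
\end{equation}
for fixed $\alpha,c_0\in(0,1)$.

\section{Theoretical analysis}\label{sec:theory}

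The following assumptions are the first three parts of Condition~1 in \citet{vhp}. They
apply to the null and to the alternative distribution.

\begin{condition}\label{cond:basic}
As $n\to\infty$: (i) $r_1,r_2=O(1)$; (ii) $p=o(\sqrt n)$; (iii) all eigenvalues of
$\Sigma_1$ and $\Sigma_2$ lie in a fixed interval $[a,b]\subset(0,\infty)$.
\end{condition}

\subsection{Null hypothesis $\Sigma_1=\Sigma_2$}

All we need from the null distribution is that the thresholds tend to zero.

\begin{proposition}\label{prop:null}
Under Condition~\ref{cond:basic} and \eqref{eq:level}, $t_k=O(p/\sqrt n)=o(1)$ for every
$k\in\mathcal K$.
\end{proposition}

\citet[Lemma~1]{vhp} obtain the sharper order $\sqrt{p/n}$ for at least one $k$, and
remark that they expect $t_k=o(1)$ for all $k$. Proposition~\ref{prop:null} confirms this.

\subsection{Alternative hypotheses $\Sigma_1\ne\Sigma_2$}

\begin{theorem}[Veitch, He and Park]\label{thm:main}
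Assume Condition~\ref{cond:basic}.
\begin{enumerate}
\item[(a)] If $k$ is bounded and $\lambda_k-\lambda_{k+1}$ is bounded away from zero,
then under $H_A$,
\begin{equation}\label{eq:clt}
\frac{\sqrt n}{\omega_{1:k}}\bigl\{T_k-\|\Delta\|_{(k)}\bigr\}\xrightarrow{d}\N(0,1),
\qquad
\omega_{1:k}^2=2\sum_{s=1}^2r_s\tr\{(U_k^\top\Sigma_sV_k)^2\}.
\end{equation}
\item[(b)] If $\lambda_1$ is bounded away from zero and \eqref{eq:level} holds, then
$\PP_{H_A}(\TR\ge t)\to1$.
\end{enumerate}
\end{theorem}

The original statement has a fourth assumption: $\Delta$ has bounded rank, and its nonzero
eigenvalues stay away from zero and have gaps that do not vanish. When the gaps are
measured between the magnitudes $\lambda_j$, which determine the ordering in $T_k$, $U_k$
and $V_k$, this implies the hypothesis of (a) for every
$1\le k\le\operatorname{rank}(\Delta)$, and also the hypothesis of (b).
Theorem~\ref{thm:main} then contains the original theorem in full. One could instead
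measure the gaps between signed eigenvalues, as follows.

\begin{condition}\label{cond:signed}
The rank of $\Delta$ is bounded, and for a fixed $\eta>0$ its nonzero eigenvalues satisfy
$|\Lambda_i|\ge\eta$ and $|\Lambda_i-\Lambda_j|\ge\eta$ for $i\ne j$.
\end{condition}

Part (b) still applies. However, Condition~\ref{cond:signed} allows $\Lambda_{k+1}$ to
approach $-\Lambda_k$, and then \eqref{eq:clt} can be false. The next result proves it in
every case in which it is true.

\begin{proposition}\label{prop:tie}
Assume Conditions~\ref{cond:basic} and~\ref{cond:signed}, and let
$1\le k\le\operatorname{rank}(\Delta)$. Then \eqref{eq:clt} holds if and only if
$\sqrt n(\lambda_k-\lambda_{k+1})\to\infty$.
\end{proposition}

For example, take $\Sigma_1=\operatorname{diag}(2,1)$ and
$\Sigma_2=\operatorname{diag}(1,2)$, so that $\Delta=\operatorname{diag}(1,-1)$. Then
$T_1\ge\max(\hD_{11},-\hD_{22})$. These two variables are independent, and each is at most
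$1$ with probability tending to $1/2$. Hence
$\limsup\PP(T_1\le\|\Delta\|_{(1)})\le1/4$, whereas a centered normal limit, under any
scaling, would give $1/2$.

\section{Discussion}\label{sec:disc}

The simplification has two sources. Treating the Ky-Fan($k$) norm as one maximum removes
the need to match sample and population singular vectors or their signs. Bounding the
remainder by $k$ rows and columns of the error removes the need for random matrix theory.
The dependence on $k$ is also explicit: the remainder is $O_P(kp/n)$ and the linear term
has standard deviation of order $\sqrt{k/n}$. The same proof therefore gives
Theorem~\ref{thm:main}(a) for growing $k$ when $kp^2/n\to0$.

Like the original theorem, our results concern Gaussian data, exact null moments, and a
nonrandom threshold and index set. We do not analyze the power of the permutation
implementation or of a data-driven choice of $K$.

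\appendix
\section*{Appendix}

\section{Proofs of results in Section~\ref{sec:theory}}

We use one deterministic and one probabilistic lemma. Both are proved in
Section~\ref{app:lemmas}.

\begin{lemma}\label{lem:det}
Let $\Delta$ and $E$ be any symmetric $p\times p$ matrices. Define $\lambda_j$, $U_k$ and
$M$ from $\Delta$ as in Section~\ref{sec:meth}, and put $Q=I-U_kU_k^\top$. If
$\delta=\lambda_k-\lambda_{k+1}>0$ and $\|E\|_F\le\delta/4$, then
\[
0\le\|\Delta+E\|_{(k)}-\ip M{\Delta+E}\le\|E-QEQ\|_F^2/\delta .
\]
\end{lemma}

\begin{lemma}\label{lem:lin}
Assume Condition~\ref{cond:basic}, and let $E=\hD-\Delta$. For any nonrandom symmetric
$A\ne0$, which may depend on $n$, the variable $\ip AE$ has mean zero and variance
\begin{equation}\label{eq:var}
\nu(A)=2\sum_{s=1}^2\frac{\tr\{(A\Sigma_s)^2\}}{n_s-1},
\qquad c\|A\|_F^2\le n\,\nu(A)\le C\|A\|_F^2,
\end{equation}
where $c,C>0$ do not depend on $A$ or $n$. Moreover,
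$\ip AE/\sqrt{\nu(A)}\xrightarrow{d}\N(0,1)$. For any nonrandom orthogonal projection $Q$
of rank $p-k$,
\begin{equation}\label{eq:count}
\EE\|E\|_F^2\le Cp^2/n,\qquad \EE\|E-QEQ\|_F^2\le 2Ckp/n .
\end{equation}
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:null}}\label{app:null}

Under $H_0$, $\TR$ is a maximum of at most $K$ standardized variables, so
$\EE_{H_0}[\TR^2]\le K$. If $t>0$, Markov's inequality and \eqref{eq:level} give
$c_0\alpha\le K/t^2$. Thus $t\le\sqrt{K/(c_0\alpha)}$ in all cases. Also
$T_k=\|E\|_{(k)}\le\sqrt K\|E\|_F$ under $H_0$, so by \eqref{eq:count} the null mean and
standard deviation of $T_k$ are at most $\sqrt{CK}\,p/\sqrt n$. Therefore
\[
t_k\le\bigl\{1+\sqrt{K/(c_0\alpha)}\bigr\}\sqrt{CK}\,p/\sqrt n .
\]
Finally, as \citet{vhp} note, $t_k\ge0$, since otherwise the test would always reject. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

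By \eqref{eq:count} and Markov's inequality, $\|E\|_F=o_P(1)$.

(a) Lemma~\ref{lem:det} applies with probability tending to one. With \eqref{eq:count} and
$\ip M\Delta=\|\Delta\|_{(k)}$, it gives
\[
T_k-\|\Delta\|_{(k)}=\ip ME+O_P(p/n)=\ip ME+o_P(n^{-1/2}).
\]
Since $M=V_kU_k^\top$, we have $\tr\{(M\Sigma_s)^2\}=\tr\{(U_k^\top\Sigma_sV_k)^2\}$. So
\eqref{eq:var} gives $n\nu(M)/\omega_{1:k}^2\to1$ and $n\nu(M)\ge ck$. Now \eqref{eq:clt}
follows from Lemma~\ref{lem:lin} with $A=M$ and Slutsky's theorem.

(b) Take any $k\in\mathcal K$. Under $H_A$ we have
$T_k\ge u_1^\top\hD v_1\ge\lambda_1-\|E\|_F=\lambda_1-o_P(1)$, while $t_k\to0$ by
Proposition~\ref{prop:null}. Hence
$\PP_{H_A}(\TR\ge t)\ge\PP_{H_A}(T_k\ge t_k)\to1$. \qed

\subsubsection{Proofs of Lemmas~\ref{lem:det} and~\ref{lem:lin}}\label{app:lemmas}

\paragraph{Proof of Lemma~\ref{lem:det}.}
Let $N\in\mathcal M_k$, $D=N-M$, $x=\|D\|_F$ and $y=\|E-QEQ\|_F$. By \eqref{eq:fan}, the
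lower bound is immediate, and the upper bound follows if
$\ip D{\Delta+E}\le y^2/\delta$ for every such $N$.

Subtracting $\delta M$ from $\Delta$ lowers each of $\lambda_1,\dots,\lambda_k$ by
$\delta$. This keeps the singular vectors and the order of the singular values, so $M$ also
attains the maximum in \eqref{eq:fan} for $\Delta-\delta M$. Thus
$\ip D{\Delta-\delta M}\le0$, and since $\|M+D\|_F=\|M\|_F$,
\begin{equation}\label{eq:curv}
\ip D\Delta\le\delta\ip DM=-\delta x^2/2 .
\end{equation}
Next, $QM=MQ=0$ and $N=NN^\top N$ give $QDQ=(QN)N^\top(NQ)=(QD)N^\top(DQ)$. Hence
$\|QDQ\|_F\le x^2$, and by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:noise}
\ip DE=\ip D{E-QEQ}+\ip{QDQ}E\le xy+\delta x^2/4 .
\end{equation}
Adding \eqref{eq:curv} and \eqref{eq:noise} yields
$\ip D{\Delta+E}\le xy-\delta x^2/4\le y^2/\delta$. \qed

\medskip
Inequality \eqref{eq:curv} also shows that $M$ is the only maximizer for $\Delta$ when
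$\delta>0$. In that case $M$, and hence $\omega_{1:k}$, does not depend on the choice of
singular vectors.

\paragraph{Proof of Lemma~\ref{lem:lin}.}
Put $m_s=n_s-1$, which tends to infinity by Condition~\ref{cond:basic}(i). The Wishart law
\citep[Chapter~3]{anderson03} states that $m_s\widehat\Sigma_s$ is distributed as
$\sum_{i=1}^{m_s}\Sigma_s^{1/2}z_{si}z_{si}^\top\Sigma_s^{1/2}$ with independent
$z_{si}\sim\N_p(0,I)$. Let $\mu_{s1},\dots,\mu_{sp}$ be the eigenvalues of
$\Sigma_s^{1/2}A\Sigma_s^{1/2}$. Writing $z_{si}$ in the corresponding eigenbasis gives
\[
\ip AE\overset{d}{=}\sum_{s=1}^2\sum_{l=1}^p\sum_{i=1}^{m_s}
\frac{(-1)^{s+1}\mu_{sl}}{m_s}\,(z_{sil}^2-1),
\]
where the $z_{sil}$ are independent standard normal variables. The mean is zero and the
variance is $2\sum_{s,l}\mu_{sl}^2/m_s$. This proves \eqref{eq:var}, because $n/m_s\ge1$ is
bounded and
\[
\sum_l\mu_{sl}^2=\tr\{(A\Sigma_s)^2\}=\|\Sigma_s^{1/2}A\Sigma_s^{1/2}\|_F^2
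\in\bigl[a^2\|A\|_F^2,\ b^2\|A\|_F^2\bigr].
\]
Each weight $w$ in the triple sum occurs at least $\min(m_1,m_2)$ times, so
\[
\frac{\sum w^4}{(\sum w^2)^2}\le\frac{\max w^2}{\sum w^2}\le\frac1{\min(m_1,m_2)}\to0 .
\]
This is Lyapunov's condition with fourth moments, and the normal limit follows.

For \eqref{eq:count}, choose an orthonormal basis $e_1,\dots,e_p$ whose first $k$ vectors
span the kernel of $Q$. Taking $A=(e_ie_j^\top+e_je_i^\top)/2$ in \eqref{eq:var} gives
$\EE[(e_i^\top Ee_j)^2]\le C/n$. In this basis $E$ has $p^2$ entries, and $E-QEQ$ keeps only
those with $\min(i,j)\le k$, of which there are at most $2kp$. \qed

\subsection{Proof of Proposition~\ref{prop:tie}}

Put $\delta=\lambda_k-\lambda_{k+1}$ and $\tau=\eta/2$. Along the indices $n$ with
$\delta>\tau$, we have $\sqrt n\delta\to\infty$, and \eqref{eq:clt} holds by
Theorem~\ref{thm:main}. We may therefore assume $\delta\le\tau$ for all $n$. By
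Condition~\ref{cond:signed}, $\Lambda_k$ and $\Lambda_{k+1}$ are then nonzero and of
opposite signs. Exchanging the groups changes neither $T_k$ nor $\omega_{1:k}$, so assume
$\Lambda_k>0$. Define
\[
P=u_ku_k^\top+u_{k+1}u_{k+1}^\top,\qquad M'=M-P\in\mathcal M_k,
\]
and note that $\ip P\Delta=\delta$.

We separate the two nearly equal singular values by shifting $\Delta$. Every other nonzero
eigenvalue shares its sign with $\Lambda_k$ or $\Lambda_{k+1}$, and $\lambda_k\ge2\tau$.
Hence $\lambda_j\ge\lambda_k+\tau$ for $j<k$, and $\lambda_j\le\lambda_k-2\tau$ for
$j>k+1$. It follows that each of $\Delta+\tau I$ and $\Delta-\tau I$ has $k$ singular values
at least $\lambda_k$ and all others at most $\lambda_k-\tau$. The leading indices are
$\{1,\dots,k\}$ and $\{1,\dots,k-1,k+1\}$, respectively. No nonzero eigenvalue changes sign,
so the maximizers in \eqref{eq:fan} are $M$ and $M'$. Lemma~\ref{lem:det} and
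\eqref{eq:count} give
\[
\|\hD+\tau I\|_{(k)}=\ip M{\hD}+\tau\tr M+R,\qquad
\|\hD-\tau I\|_{(k)}=\ip{M'}{\hD}-\tau\tr M'+R',
\]
where $R$ and $R'$ are nonnegative and $O_P(p/n)$.

Build $N$ from $\hD$ as $M$ was built from $\Delta$, so that $T_k=\ip N{\hD}$. By
\eqref{eq:fan}, $T_k\le\|\hD\pm\tau I\|_{(k)}\mp\tau\tr N$. Both $\tr N$ and $\tr M$ are
sums of $k$ signs, so either $\tr N\ge\tr M$ or $\tr N\le\tr M-2=\tr M'$. In the first case
$T_k\le\ip M{\hD}+R$, and in the second $T_k\le\ip{M'}{\hD}+R'$. Since $T_k$ is at least
both inner products, it equals their maximum up to $O_P(p/n)$. That is,
\begin{equation}\label{eq:tie}
T_k-\|\Delta\|_{(k)}=\ip ME+\max\{0,-\ip PE-\delta\}+o_P(n^{-1/2}).
\end{equation}

Let $Z_n$ and $Y_n$ be the first two terms on the right of \eqref{eq:tie}, multiplied by
$\sqrt n/\omega_{1:k}$. As in the proof of Theorem~\ref{thm:main},
$n\nu(M)/\omega_{1:k}^2\to1$. So $\omega_{1:k}$ is bounded away from zero and infinity, and
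$Z_n\xrightarrow{d}\N(0,1)$. If $\sqrt n\delta\to\infty$, then
$\PP(Y_n\ne0)\le2C/(n\delta^2)\to0$ by \eqref{eq:var}, and \eqref{eq:clt} holds.

Otherwise, pass to a subsequence on which $\sqrt n\delta$ is bounded. Lemma~\ref{lem:lin}
with $A=P$ shows that $Y_n$ is tight and $\liminf\PP(Y_n\ge1)>0$. Along a further
subsequence, $(Z_n,Y_n)\xrightarrow{d}(Z,Y)$, where $Z\sim\N(0,1)$, $Y\ge0$ and
$\PP(Y\ge1)>0$. The standardized statistic then converges to $Z+Y$, which has positive mean.
Hence \eqref{eq:clt} fails. \qed

\end{document}
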